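\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ini}{in}

\begin{document}

\title{Phase Retrieval for Sparse Signals with Collisions:\\
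Bounds Independent of the Number of Deltas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fourier magnitude of a finite sum of Dirac deltas on $\R^D$ records
the differences between their locations. The classical sufficient
condition for unique recovery forbids \emph{collisions}, that is,
repeated differences, and it gives no information once a single one
occurs. We ask: \emph{``How much ambiguity can a limited amount of
collisions create, when the number of deltas is arbitrary?''}

We give two worst-case answers for exact, aperiodic data. First, if all
coefficients equal one and no nonzero difference occurs more than $\mu$
times, there are at most $C\mu^{17}$ inequivalent solutions with unit
coefficients. The constant $C$ is absolute, the bound holds already on
the line, and a power of $\mu$ is necessary. Second, let a signal have
$N$ deltas with arbitrary complex coefficients, and let its
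autocorrelation have $\Delta$ fewer deltas than the maximum $N^2-N+1$.
If the support spans more than $25\sqrt{\Delta}+51$ dimensions, over the
reals or over the rationals, the signal is unique among those with at
most $N$ deltas, up to the trivial ambiguities. The order
$\sqrt{\Delta}$ is optimal. This follows from a structure theorem: of two
inequivalent sparse solutions spanning $d$ dimensions, one contains a
repeated or centrally symmetric pattern with at least $(d-1)/25$ affinely
independent points.
\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{etectors} in optics and astronomy record the magnitude
of a Fourier transform and discard its phase. \emph{Phase retrieval} (PR)
is the task of recovering the signal from this magnitude or,
equivalently, from its autocorrelation function (ACF). When the signal
consists of point sources, the ACF lists the differences between their
locations without saying which pair produced which difference.

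Ranieri, Chebira, Lu and Vetterli \cite{Ranieri} proposed that uniqueness
in this problem is governed by collisions, and that it is easier to
obtain in higher dimensions. Their analysis covers signals with no
collision at all. It relies on a classification by Bekir and Golomb
\cite{Bekir}, in which the only collision-free ambiguous sets on the line
form a two-parameter family of pairs of six-point sets. This
classification does not apply to a signal that contains one
parallelogram, or three equally spaced deltas.

Two features of the collision-free case do not depend on the number $N$
of deltas: an instance has few solutions, and an ambiguous support has
few free parameters. In this paper, we show that both features persist in
the presence of collisions. For signals with unit coefficients, the
number of solutions of the same kind is at most a fixed polynomial in the
largest multiplicity of a difference. For arbitrary coefficients, a signal
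that is ambiguous among those with at most $N$ deltas has
$O(1+\sqrt{\Delta})$ free parameters in its support, where $\Delta$
counts the deltas of the ACF lost to collisions. Thus a support spanning
$d$ dimensions, with $d$ large, tolerates on the order of $d^2$
collisions, and this order is exact.

The proofs are elementary and do not use \cite{Bekir}. Below, we define
the quantities that measure collisions, review earlier work and state the
results. The proofs are collected in the Appendix.

\section{Problem statement}

We write points of $\R^D$ in lower case, sets in calligraphic capitals
and polynomials in ordinary capitals.

\subsection{PR for sparse signals}

A \emph{sparse signal} is a finite sum
\[
f(x)=\sum_{n=1}^{N}c^{(n)}\delta(x-x^{(n)}),\qquad N\ge2,
\]
with nonzero complex coefficients and distinct locations in $\R^D$. The
locations form its support $\cS$. Discrete signals are the special case
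$\cS\subset\Z^D$. The inverse Fourier transform of $|\widehat f|^2$ is
the ACF
\[
a(x)=\sum_{n,l=1}^{N}c^{(n)}\overline{c^{(l)}}\,
\delta\big(x-(x^{(n)}-x^{(l)})\big).
\]
We call $g$ \emph{equivalent} to $f$ if
\[
g(x)=\lambda f(x-t)\quad\text{or}\quad g(x)=\lambda\overline{f(t-x)}
\]
for some $t\in\R^D$ and $|\lambda|=1$. Equivalent signals have the same
ACF.

\begin{problem}[Sparse PR]
Given the ACF of a sparse signal, find the sparse signals with that ACF,
up to equivalence. We call them the solutions.
\end{problem}

If all coefficients are required to equal one, this is the
\emph{turnpike problem}: recover a set from the multiset of its
differences. We work throughout with the exact, aperiodic ACF, as in the
models of speckle imaging and blind channel estimation in
\cite{Ranieri}. The periodic ACF of crystallography is not covered.

\subsection{Measuring collisions}

A collision is a nonzero difference that is realized by two different
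ordered pairs of points of $\cS$. Collisions are common in structured
signals: any motif that occurs twice creates them. We use three measures.

\begin{definition}[Multiplicity and deficit]
The \emph{multiplicity} of $f$ is
\[
\mu=\max_{t\neq0}|\cS\cap(\cS+t)|.
\]
If the ACF has $K$ deltas with nonzero coefficient, the \emph{deficit} of
$f$ is
\[
\Delta=N^2-N+1-K.
\]
\end{definition}

For unit coefficients, $\mu$ is the height of the tallest peak of the ACF
away from the origin. For any coefficients, $\Delta$ can be read from the
ACF once $N$ is known. Collision-free signals have $\mu=1$ and
$\Delta=0$.

The third measure is geometric. We regard $\R^D$ as a vector space over a
field $\F$, which is either $\R$ or $\Q$.

\begin{definition}[Dimension and overlap order]
The \emph{dimension} $d_\F(f)$ is the dimension of the $\F$-span of
$\cS-\cS$. A \emph{self-overlap} of $f$ is a set of the form
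\[
\cS\cap(\cS+t),\ t\neq0,\qquad\text{or}\qquad \cS\cap(t-\cS).
\]
The \emph{overlap order} $m_\F(f)$ is the largest number of points of one
self-overlap that are affinely independent over $\F$.
\end{definition}

A self-overlap is a pattern that is either repeated in $\cS$ or centrally
symmetric. Any two points form a symmetric pattern, so $m_\F\ge2$, with
equality for collision-free signals. A small overlap order allows any
number of collisions, as long as no single pattern spreads over many
dimensions.

We always have $d_\Q\ge d_\R$, and $d_\Q$ can be large even on the line.
There it is the least number of real parameters of which all the spacings
are integer combinations.

\section{Literature review}

\subsection{Continuous PR}

Piccard \cite{Piccard} claimed that a collision-free subset of the line
is determined by its differences. Bloom \cite{Bloom} found a six-point
counterexample, and Bekir and Golomb \cite{Bekir} published the
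classification recalled above. Ranieri et al.\ \cite{Ranieri} applied it
to signals with coefficients and, through projections, to higher
dimensions, where Senechal \cite{Senechal} had considered sets in general
position. Xia and Xu \cite{Xia} recently applied it to unions of
intervals. These uses of the classification all require the absence of
collisions.

For arbitrary sets, Rosenblatt and Seymour \cite{Rosenblatt} showed that
every ambiguity comes from reflecting a factor of a generating
polynomial. The factors may have many terms and negative coefficients, so
this description does not by itself relate ambiguity to collisions.
Lemke, Skiena and Smith \cite{Lemke} combined factorization with Smyth's
bound on the Mahler measure \cite{Smyth}. They showed that a turnpike
instance on the line has $O(N^{1.24})$ solutions, and that some instances
have $\Omega(N^{0.81})$. Their upper bound grows with $N$ even when
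$\mu=2$. We know of no earlier bound in terms of $\mu$ alone for any
$\mu\ge2$.

\subsection{Discrete PR}

On grids, the main results that allow collisions concern generic or
random signals. Hayes \cite{Hayes} showed that almost every finitely
supported image is determined by its Fourier magnitude. Jaganathan, Oymak
and Hassibi \cite{Jaganathan} proved uniqueness of the sparsest solution
for almost all coefficients on any support that is not equally spaced.
Kogler \cite{Kogler} proved that a uniformly random binary sequence is
ambiguous with exponentially small probability. In the periodic setting,
Zhang and Zhang \cite{Zhang} use the differences that occur once to obtain
stability on a known support. By contrast, the conditions below are
deterministic and exclude no set of exceptional signals.

\subsection{Tools}

Several ingredients of our proofs are known. Reflecting an integer factor
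of a $0/1$ polynomial gives another $0/1$ polynomial
\cite{Lemke,Filaseta}. The first exponent at which a polynomial differs
from its reciprocal is the starting point of \cite{Smyth}. Working inward
from the extreme deltas is the principle of the backtracking algorithm
\cite{Lemke}. A relative of our identity \eqref{eq:identity} is used
modulo two in \cite{Kogler}, and the double counting in \eqref{eq:kst} is
that of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}.

\section{Ambiguity of the sparse PR problem with collisions}

We first count the solutions for unit coefficients, with no assumption on
the dimension. We then allow arbitrary coefficients and show that a large
dimension forces uniqueness.

\subsection{Number of solutions: ACFs of bounded multiplicity}

\begin{theorem}\label{thm:count}
There is an absolute constant $C$ with the following property. Let $f$ be
a sparse signal on $\R^D$, $D\ge1$, with unit coefficients and
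multiplicity $\mu$. Then at most $C\mu^{17}$ inequivalent sparse signals
with unit coefficients have the same ACF as $f$.
\end{theorem}

The proof is in Appendix \ref{app:count}. The solutions are indexed by
the vertices of a cube, with one sign for each factor that can be
reflected. We draw a solution at random and compute some of the Fourier
coefficients, on this cube, of the event that a given location is
occupied. They show that the random solution contains a substantial part
of a large sumset. This forces a difference of high multiplicity, and all
solutions have the same multiplicities.

The proof gives two further statements. A $0/1$ polynomial with constant
term one and multiplicity $\mu$ has at most $17\log_2\mu+O(1)$
non-reciprocal irreducible factors over $\Z$. Also, once the first delta
is placed at the origin, the true solution is identified by the presence
or absence of a delta at $17\log_2\mu+O(1)$ locations that depend only on
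the ACF.

\begin{remark}
A power of $\mu$ is necessary. Consider the integers with $k$ digits in
base four, where each digit position uses either the digit set
$\{0,1,3\}$ or its mirror image $\{0,2,3\}$. The $2^k$ resulting sets
have the same ACF and form $2^{k-1}$ equivalence classes, while
$3^{k-1}\le\mu\le3^k$. So there can be $\frac12\mu^{0.63}$ solutions with
$\mu$ arbitrarily large. We have not optimized the exponent $17$ or the
constant $C$, which is very large. Theorem \ref{thm:count} improves
asymptotically on \cite{Lemke} when $\mu\le N^{0.07}$.
\end{remark}

\subsection{Uniqueness condition: supports of large dimension}

Theorem 4 of \cite{Ranieri} states that collision-free signals are always
uniquely determined when $D\ge2$. This needs a correction, because the
six-point family lifts to the plane. Let
\begin{align*}
\cX&=\{(0,0),(1,0),(-2,1),(-2,2),(0,2),(-1,3)\},\\
\cY&=\{(0,0),(1,0),(2,1),(-1,2),(1,2),(-1,3)\}.
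\end{align*}
Up to sign, both sets have the same fifteen distinct differences: $(i,0)$
for $1\le i\le2$, $(i,1)$ for $-3\le i\le2$, $(i,2)$ for $-3\le i\le1$,
and $(i,3)$ for $-2\le i\le-1$. They are distinct and have the same
bottom row, so they are not translates. The rows of both contain
$2,1,2,1$ points, so neither is a reflection of the other.

The underlying idea that dimension helps is nevertheless correct, and it
extends well beyond collision-free signals.

\begin{theorem}\label{thm:overlap}
Let $f$ and $g$ be inequivalent sparse signals on $\R^D$, with arbitrary
complex coefficients and the same ACF. Then, for $\F=\R$ and for $\F=\Q$,
\[
d_\F(f)\le 25\max\{m_\F(f),m_\F(g)\}+1 .
\]
In particular, within the class of sparse signals of overlap order at
most $m$, every signal of dimension greater than $25m+1$ is determined by
its ACF up to equivalence.
\end{theorem}

The proof is in Appendix \ref{app:overlap}. We look at the signals from a
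direction in which many independent deltas are tied for the position next
to an extreme one. On this first layer the equations of PR are linear.
The next order gives a product identity between three sparse polynomials,
to which we apply the same argument a second time.

Theorem \ref{thm:overlap} involves both signals. The deficit controls the
overlap order of every solution with at most $N$ deltas, and this gives a
condition that depends only on $N$ and the data.

\begin{theorem}\label{thm:deficit}
Let $f$ be a sparse signal on $\R^D$, $D\ge1$, with $N$ deltas, arbitrary
complex coefficients and deficit $\Delta$. If
\[
d_\F(f)>25\sqrt{\Delta}+51
\]
for $\F=\R$ or for $\F=\Q$, then every sparse signal with at most $N$
deltas and the same ACF is equivalent to $f$.
\end{theorem}

The proof is in Appendix \ref{app:deficit}. The locations of the ACF lie
in $\cS-\cS$, so it suffices to check that they span enough dimensions.
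On the line, the theorem says that if a signal has an inequivalent
solution with no more deltas, then all its spacings are integer
combinations of at most $25\sqrt\Delta+51$ parameters, whatever the value
of $N$. For $\Delta=0$, the classification \cite{Bekir} gives a much
smaller constant. The new content lies in $\Delta>0$.

Both theorems are optimal up to the numerical constants.

\begin{proposition}\label{prop:sharp}
There are pairs of inequivalent sparse signals, with unit coefficients
and the same ACF, that have
\begin{itemize}
\item overlap order $m$ and dimension $2m-2$, for every $m\ge3$;
\item dimension $d$ and deficit $2d^2-8$, for every $d\ge4$.
\end{itemize}
This holds over both fields. For $\F=\Q$, the signals can be placed on
the line.
\end{proposition}

The proof is in Appendix \ref{app:sharp}.

\begin{remark}
Some restriction on the competing signal is necessary. Let
$e_0,\dots,e_n$ be a basis, with $n\ge3$. In the polynomial notation of
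the Appendix, the signal
\[
\sum_{j=1}^{n}z^{e_j}\big(1-2^jz^{je_0}\big)
\]
is collision-free and has dimension $n$. It is divisible by
$1-2z^{e_0}$. Neither this factor nor its cofactor is a monomial multiple
of its own reflection, so reflecting the factor gives an inequivalent
solution.
\end{remark}

\section{Conclusions}

We have bounded the ambiguity of aperiodic sparse PR in terms of
collisions alone. For unit coefficients, the number of solutions of the
same kind is polynomial in the multiplicity. For arbitrary coefficients,
the smallest deficit at which a signal of dimension $d$ can be ambiguous,
among signals with no more deltas, is of order $d^2$ for large $d$.

One question remains open. We have not shown that a bounded multiplicity
forces uniqueness for large $N$ when the dimension is small, for example
on the integer grid. In that case Theorem \ref{thm:count} gives a bounded
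list of solutions for unit coefficients, and Theorems \ref{thm:overlap}
and \ref{thm:deficit} do not apply.

\appendix

We represent a sparse signal by the polynomial
$F=\sum_n c^{(n)}z^{x^{(n)}}$, with exponents in $\R^D$ and the rule
$z^xz^y=z^{x+y}$. We write $F(x)$ for the \emph{coefficient} of $z^x$,
and set $F^*=\sum_x\overline{F(x)}z^{-x}$. The ACF is represented by
$FF^*$. The signals equivalent to $F$ are $\lambda z^tF$ and
$\lambda z^tF^*$ with $|\lambda|=1$.

A generic linear functional orders any countable set of exponents, and
the lowest term of a product is then the product of the lowest terms. In
particular, a product of nonzero polynomials is nonzero.

For $\omega\in\R^D$ and $F\ne0$, let $\ord_\omega F$ be the minimum of
$\ip{\omega}{x}$ on $\supp F$. Let $\ini_\omega F$ be the sum of the
terms that attain this minimum. Then
\begin{equation}\label{eq:initial}
\begin{split}
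\ord_\omega(FG)&=\ord_\omega F+\ord_\omega G,\\
\ini_\omega(FG)&=\ini_\omega F\cdot\ini_\omega G .
\end{split}
\end{equation}

\subsection{Proof of Theorem \ref{thm:count}}\label{app:count}

Let $\Gamma\subset\R^D$ be a finitely generated group containing
$\cS-\cS$. Order it by a linear functional $\ip{\eta}{\cdot}$ that is
injective on $\Gamma$. Every solution with unit coefficients has the
difference set $\cS-\cS$. We translate each one, including $f$, so that
its lowest point is $0$. Its support then lies in $\Gamma$.

\emph{Step 1: the cube of solutions.} This step is known
\cite{Rosenblatt,Lemke,Filaseta}, and we include it for completeness.

The ring $\Z[\Gamma]$ is a ring of Laurent polynomials, so it has unique
factorization, with units $\pm z^t$. The lowest and highest coefficients
of $F$ are $1$, so those of each factor are $\pm1$. Normalize each
irreducible factor $Q$ to have lowest term $1$.

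Substitute $z^x\mapsto s^{\ip{\eta}{x}}$ with $s>0$. Then $F$ is
positive, so $Q$ never vanishes. Since $Q\to1$ as $s\to0$, it is positive
for all $s$, and its highest coefficient is $+1$.

Let $Q^\sharp$ be the translate of $Q^*$ with lowest term $1$. Write
\[
F=R\,Q_1\cdots Q_k,
\]
where $R$ collects the irreducible factors with $Q=Q^\sharp$, and the
$Q_i$ are the others, listed with multiplicity. For
$\epsilon\in\{\pm1\}^k$, let $F_\epsilon$ be obtained by replacing $Q_i$
with $Q_i^\sharp$ whenever $\epsilon_i=-1$.

A solution $G$ with unit coefficients satisfies $GG^\sharp=FF^\sharp$.
Hence, for each irreducible $Q$, the multiplicities of $Q$ and $Q^\sharp$
have the same sum in $G$ as in $F$. It follows that $G=F_\epsilon$ for
some $\epsilon$, so there are at most $2^k$ solutions.

Conversely, $F_\epsilon F_\epsilon^*=FF^*$ gives
$\sum_xF_\epsilon(x)^2=N$. Reflecting a factor preserves the sum of the
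coefficients, so $\sum_xF_\epsilon(x)=N$ as well. An integer $c$
satisfies $c^2\ge c$, with equality only for $c\in\{0,1\}$. Thus every
$F_\epsilon$ is the indicator of a set $\cS_\epsilon$. This set has the
same ACF as $\cS$, and hence multiplicity $\mu$.

It remains to show that $2^k\le C\mu^{17}$.

\emph{Step 2: locations that are often occupied.} Put
\[
M_i=\tfrac12(Q_i+Q_i^\sharp),\qquad L_i=\tfrac12(Q_i-Q_i^\sharp).
\]
The lowest term of $M_i$ is $1$. The lowest term of $L_i$ has an exponent
$t_i>0$ and a coefficient of modulus at least $1/2$. For
$I\subset\{1,\dots,k\}$, write $t_I=\sum_{i\in I}t_i$ and
$\epsilon_I=\prod_{i\in I}\epsilon_i$. Expanding
$F_\epsilon=R\prod_i(M_i+\epsilon_iL_i)$ gives
\begin{equation}\label{eq:walsh}
F_\epsilon=\sum_I\epsilon_I\,\Phi_I,\qquad
\Phi_I=R\prod_{i\in I}L_i\prod_{i\notin I}M_i .
\end{equation}
The lowest exponent of $\Phi_I$ is $t_I$, and
$|\Phi_I(t_I)|\ge2^{-|I|}$.

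Draw $\epsilon$ uniformly and let $p(x)=\Pr(x\in\cS_\epsilon)$. The
functions $\epsilon_I$ are orthonormal and $F_\epsilon(x)\in\{0,1\}$.
Therefore
\[
|\Phi_I(x)|=\big|\E[\epsilon_IF_\epsilon(x)]\big|\le p(x),\qquad
\sum_I\Phi_I(x)^2=p(x).
\]
We obtain
\begin{equation}\label{eq:prob}
p(t_I)\ge2^{-|I|},\qquad
1\ge p(x)\ge\sum_{I:\,t_I=x}4^{-|I|}.
\end{equation}

\emph{Step 3: a large sumset.} Let $j=\lfloor k/150\rfloor$. We use the
standard bound
\[
\binom nr\ge\frac{1}{n+1}\,\frac{n^n}{r^r(n-r)^{n-r}} .
\]
Since $50^{50}/49^{49}>134>2^7$ and $25^{25}/24^{24}>66>2^6$, there is an
absolute constant $j_0\ge1$ such that, for $j\ge j_0$,
\begin{equation}\label{eq:binom}
\binom{50j}{j}\ge2^{7j+1},\qquad\binom{100j}{4j}\ge2^{24j+1}.
\end{equation}
If $j<j_0$, then $2^k<2^{150j_0}$ and we are done. Assume $j\ge j_0$.

Fix two disjoint groups of indices, of sizes $50j$ and $100j$. Let $\cU$
be the set of values $t_I$, where $I$ runs over the $j$-element subsets
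of the first group. By \eqref{eq:prob}, each value is taken at most $4^j$
times, so $|\cU|\ge2^{5j+1}$.

Let $\cV$ be the set of values $t_J$, where $J$ runs over the
$4j$-element subsets of the second group. Let $n_v$ be the number of such
$J$ with $t_J=v$. For $u=t_I\in\cU$ and $v\in\cV$, apply \eqref{eq:prob}
to the $n_v$ sets $I\cup J$, each of size $5j$. This gives
\[
p(u+v)\ge p_v:=\max\{2^{-5j},\,n_v4^{-5j}\}.
\]
Note that $p_v^2\ge n_v2^{-15j}$.

\emph{Step 4: counting repeated differences.} Let $r_v$ be the number of
$u\in\cU$ with $u+v\in\cS_\epsilon$. For fixed $u\ne u'$, each $v$ with
$u+v\in\cS_\epsilon$ and $u'+v\in\cS_\epsilon$ gives a different pair of
points with difference $u-u'$. Hence, for every $\epsilon$,
\begin{equation}\label{eq:kst}
\sum_{v\in\cV}r_v(r_v-1)\le\mu|\cU|^2 .
\end{equation}
On the other hand, $\E r_v\ge|\cU|p_v\ge2$, so
\[
\E[r_v(r_v-1)]\ge(\E r_v)^2-\E r_v\ge\tfrac12|\cU|^2p_v^2 .
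\]
Taking expectations in \eqref{eq:kst} and using \eqref{eq:binom},
\[
\mu\ge\frac12\sum_{v\in\cV}p_v^2
\ge2^{-15j-1}\binom{100j}{4j}\ge2^{9j}.
\]
Thus $2^k<2^{150(j+1)}\le2^{150}\mu^{50/3}$. The theorem follows with
$C=2^{150j_0}$. \hfill$\blacksquare$

\smallskip
We now justify the two statements that follow the theorem. The bound on
the number of factors is the bound on $k$ with $\Gamma=\Z$.

For the second, the $t_i$ are distinct. Indeed, if $t_i=t_l$ with
$i\ne l$, then \eqref{eq:walsh} would give the $0/1$ variable
$F_\epsilon(t_i)$ a variance of at least $1/2$. Given
$\epsilon\ne\epsilon'$, choose $i$ with $\epsilon_i\neq\epsilon_i'$ and
$t_i$ smallest. By \eqref{eq:walsh}, the lowest exponent of
$F_\epsilon-F_{\epsilon'}$ is $t_i$. So the locations $t_1,\dots,t_k$
separate all solutions. They are unchanged when factors are reflected,
and hence depend only on the ACF and the chosen $\Gamma$ and $\eta$.

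\subsection{Proof of Theorem \ref{thm:overlap}}\label{app:overlap}

We use the following lemma twice.

\begin{lemma}[First layer]\label{lem:layer}
Let $\cE$ be a finite subset of an open half-space
$\{x:\ip{\eta}{x}>0\}$, spanning a real subspace of dimension $n\ge1$.
There is an $\omega$ such that $\ip{\omega}{x}\ge1$ on $\cE$, with
equality at $n$ linearly independent points $x_1,\dots,x_n\in\cE$.
Moreover, if $P$ and $Q$ have constant term $1$ and all their other
exponents lie in $\cE$, then
\[
(PQ)(x_i)=P(x_i)+Q(x_i),\qquad i=1,\dots,n.
\]
\end{lemma}

\begin{IEEEproof}
Consider the polyhedron of all $\omega$ in the span of $\cE$ with
$\ip{\omega}{x}\ge1$ on $\cE$. It contains a large multiple of the
projection of $\eta$, and it contains no line. So it has a vertex, at
which $n$ linearly independent constraints are tight. For this $\omega$,
every exponent $x$ of $(P-1)(Q-1)$ satisfies $\ip{\omega}{x}\ge2$, which
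gives the last claim.
\end{IEEEproof}

It suffices to prove the theorem for $\F=\R$. Indeed, the two supports
generate a free abelian group of finite rank, which we identify with
$\Z^n\subset\R^n$. This identification preserves equality of ACFs and
inequivalence. It turns independence over $\Q$ into independence over
$\R$.

Let $\cS$ and $\cT$ be the supports of $f$ and $g$. Put $d=d_\R(f)$ and
$m=\max\{m_\R(f),m_\R(g)\}$. Call a set \emph{thin} if it contains at
most $m$ affinely independent points. The self-overlaps of $f$ and $g$
are thin, and so are their translates and reflections.

\emph{Step 1: a product identity.} Choose $\eta$ such that
$\ip{\eta}{\cdot}$ is injective on $\cS\cup\cT$. Let $s_-$ and $s_+$ be
the lowest and highest points of $\cS$. Define
\[
P=\frac{z^{-s_-}F}{F(s_-)},\qquad
Q=\frac{z^{s_+}F^*}{\overline{F(s_+)}},
\]
and define $P',Q'$ from $G$ in the same way. All four polynomials have
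constant term $1$, and their other exponents satisfy $\ip{\eta}{x}>0$.
Both $PQ$ and $P'Q'$ equal the common ACF divided by its lowest term, so
$PQ=P'Q'$. Set
\[
A=P-P',\quad B=P-Q',\quad H=P+Q-P'-Q'.
\]
If $A=0$ or $B=0$, then $G$ is $\lambda z^tF$ or $\lambda z^tF^*$, and
equality of the ACFs forces $|\lambda|=1$. Hence $A$ and $B$ are nonzero.
Using $P'Q'=PQ$, we get
\begin{equation}\label{eq:identity}
AB=P^2-PP'-PQ'+PQ=PH .
\end{equation}

We also introduce the sets
\begin{align*}
\cZ&=\supp P\cup\supp Q,\qquad \cZ'=\supp P'\cup\supp Q',\\
\cM&=(\supp P\cap\supp Q)\cup(\supp P'\cap\supp Q').
\end{align*}
We have $\supp P=\cS-s_-$ and $\supp Q=s_+-\cS$, and similarly for $\cT$.
Distributing intersections over unions gives two facts:
\begin{itemize}
\item[(a)] $\cM$ is a union of two thin sets.
\item[(b)] For $t\neq0$, each of $\cZ\cap(\cZ-t)$ and $\cZ'\cap(\cZ'-t)$
is a union of four thin sets.
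\end{itemize}

\emph{Step 2: the first use of the lemma.} The set
$(\cZ\cup\cZ')\setminus\{0\}$ spans at least $d$ dimensions. Lemma
\ref{lem:layer} gives a direction $\omega$ and linearly independent
points $x_1,\dots,x_d$ of this set with $\ip{\omega}{x_i}=1$. Let
\[
U=\ini_\omega A,\qquad W=\ini_\omega B,\qquad V=\ini_\omega H,
\]
with supports $\cU,\cW,\cV\subset(\cZ\cup\cZ')\setminus\{0\}$. Since
$\ini_\omega P=1$, equations \eqref{eq:initial} and \eqref{eq:identity}
give
\begin{equation}\label{eq:UWV}
UW=V,\qquad \ord_\omega H=\ord_\omega A+\ord_\omega B .
\end{equation}
Both orders on the right are at least $1$. So $\ord_\omega H$ exceeds
each of $1$, $\ord_\omega A$ and $\ord_\omega B$. Consequently,
\begin{equation}\label{eq:linear}
P(x)+Q(x)=P'(x)+Q'(x)
\end{equation}
for every $x\in\cU\cup\cW\cup\{x_1,\dots,x_d\}$.

We claim the following.
\begin{itemize}
\item[(c)] If $x\in(\cU\cup\cW)\setminus\cM$, then $x\in\cZ\cap\cZ'$ and
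$x\notin\cU\cap\cW$.
\end{itemize}
Since $x\notin\cM$, each side of \eqref{eq:linear} has at most one
nonzero term. Since $x\in\cZ\cup\cZ'$, at least one of the four terms is
nonzero. So each side has exactly one nonzero term, and these two terms
are equal. This gives $x\in\cZ\cap\cZ'$. If the two terms come from
$(P,P')$ or $(Q,Q')$, then $A(x)=0$. If they come from $(P,Q')$ or
$(Q,P')$, then $B(x)=0$. This proves (c).

Next we show that $\cU$ and $\cW$ span many dimensions. If $A(x_i)\ne0$,
then $\ord_\omega A=1$ and $x_i\in\cU$. Likewise, $B(x_i)\ne0$ implies
$x_i\in\cW$. If $A(x_i)=B(x_i)=0$, then by \eqref{eq:linear} the four
coefficients at $x_i$ are equal, and hence all nonzero. Such an $x_i$
lies in $\supp P\cap\supp Q$. This set is thin and contains $0$, so it
contains at most $m-1$ of the $x_i$.

Thus $\cU\cup\cW$ contains at least $d-m+1$ linearly independent points.
Let $n$ be the dimension of the span of $(\cU-\cU)\cup(\cW-\cW)$. This
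span, together with one point of $\cU$ and one of $\cW$, generates all of
$\cU\cup\cW$. Therefore
\begin{equation}\label{eq:lower}
n\ge d-m-1 .
\end{equation}

\emph{Step 3: the second use of the lemma.} We show that $n\le24m$, and
may assume $n\ge1$. Choose a new linear functional that is injective on
$\cU\cup\cW$, and let $u$ and $w$ be the lowest points of $\cU$ and $\cW$
for it. Both are nonzero. Put
\[
\widetilde U=\frac{z^{-u}U}{U(u)},\qquad
\widetilde W=\frac{z^{-w}W}{W(w)} .
\]
By \eqref{eq:UWV}, the support of $\widetilde U\widetilde W$ is
$\cV-u-w$.

Apply Lemma \ref{lem:layer} to the set
$\big((\cU-u)\cup(\cW-w)\big)\setminus\{0\}$, which spans $n$ dimensions.
We obtain $n$ linearly independent points $y$ of this set with
\[
(\widetilde U\widetilde W)(y)=\widetilde U(y)+\widetilde W(y).
\]
At least one term on the right is nonzero, so at least two of the three
terms are nonzero. In other words, each $y$ satisfies at least two of the
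conditions
\[
u+y\in\cU,\qquad w+y\in\cW,\qquad u+w+y\in\cV .
\]

The points $y$ are affinely independent, so a translate of a thin set
contains at most $m$ of them. By (a), at most $4m$ of them have
$u+y\in\cM$ or $w+y\in\cM$. We discard these and count the others.

$\bullet$ Suppose $u+y\in\cU$ and $w+y\in\cW$. By (c), these are distinct
points of $\cZ$. So $t=u-w$ is nonzero and $w+y\in\cZ\cap(\cZ-t)$. By
(b), there are at most $4m$ such $y$.

$\bullet$ Suppose $w+y\in\cW$ and $u+w+y\in\cV$. The first point lies in
both $\cZ$ and $\cZ'$ by (c), and the second lies in at least one of
them. Hence $w+y$ belongs to $\cZ\cap(\cZ-u)$ or to $\cZ'\cap(\cZ'-u)$.
By (b), there are at most $8m$ such $y$.

$\bullet$ Suppose $u+y\in\cU$ and $u+w+y\in\cV$. The same argument, with
$u$ and $w$ exchanged, gives at most $8m$ such $y$.

In total $n\le24m$, and \eqref{eq:lower} gives $d\le25m+1$.
\hfill$\blacksquare$

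\subsection{Proof of Theorem \ref{thm:deficit}}\label{app:deficit}

Let $g$ be any solution with at most $N$ deltas, possibly $f$ itself, and
let $\cT$ be its support. It has at most $N^2-N$ ordered pairs of
distinct points. Their differences include the $N^2-N-\Delta$ nonzero
locations of the ACF. So at most $\Delta$ nonzero differences are
realized by more than one pair.

Let $m=m_\F(g)\ge2$, and let $y_1,\dots,y_m$ be affinely independent
points of a self-overlap. The $m(m-1)$ differences $y_i-y_l$ with
$i\ne l$ are distinct.

If the self-overlap is $\cT\cap(\cT+t)$, each of these differences is
also realized by the different pair $(y_i-t,\,y_l-t)$. If it is
$\cT\cap(t-\cT)$, each is also realized by $(t-y_l,\,t-y_i)$. This pair
is different unless $y_i+y_l=t$, which by affine independence holds for
at most one unordered pair $\{i,l\}$. In both cases,
\[
\Delta\ge m(m-1)-2=(m-2)(m+1)\ge(m-2)^2 .
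\]
Hence both $f$ and $g$ have overlap order at most $2+\sqrt\Delta$. If
they were inequivalent, Theorem \ref{thm:overlap} would give
$d_\F(f)\le25\sqrt\Delta+51$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

We use the classical product construction \cite{Rosenblatt}. For
$p,q\ge3$, let $\cX\subset\Z^{p-1}$ and $\cY\subset\Z^{q-1}$ each consist
of the origin and the unit vectors. The sets $\cX\times\cY$ and
$\cX\times(-\cY)$ have the same ACF, and their dimension is $p+q-2$ over
both fields. An equivalence between them would make $\cX$ or $\cY$
centrally symmetric. This is impossible for three or more affinely
independent points.

A self-overlap by a nonzero translation reduces one of the two factors to
at most one point. It therefore has at most $\max\{p,q\}$ points, and it
can be a full copy of either factor. A self-overlap by a reflection has
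at most two points in each factor, so it lies in a plane. The overlap
order is thus $\max\{p,q\}$, and $p=q=m$ gives the first claim.

For the second claim take $p=3$, so that $d=q+1$ and $N=3q$. The ACF has
$7(q^2-q+1)$ deltas, and
\[
\Delta=9q^2-3q+1-7(q^2-q+1)=2d^2-8 .
\]
Finally, mapping the unit vectors to real numbers that are linearly
independent over $\Q$ moves these examples to the line. It preserves
equality of the ACFs, inequivalence, $d_\Q$, $m_\Q$ and $\Delta$.
\hfill$\blacksquare$

\end{document}
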